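\documentclass[11pt, a4paper]{article}
\usepackage[english]{babel}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title{A short proof of the $k$-step convergence estimate for homogeneous discrete-time nonlinear Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Shchegolev's ergodic theorem for nonlinear Markov chains on a finite state space. The theorem assumes that the $k$-step kernel satisfies a Markov--Dobrushin condition with constant $\alpha_k\in(0,1)$ and is Lipschitz in the measure with constant $\lambda_k\le\alpha_k$, and that the one-step kernel is Lipschitz in the measure. The proof truncates one test function and iterates one fractional linear map. It uses no coupling, no decomposition of measures and no fixed point theorem, and it treats $\lambda_k<\alpha_k$ and $\lambda_k=\alpha_k$ together. Existence and uniqueness of the invariant measure and the geometric estimate are obtained exactly as originally stated. The estimate for $\lambda_k=\alpha_k$ is false as printed in the arXiv version. We prove its corrected form, and a two-state example shows for every $k$ that the correction is necessary.\newline
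Keywords: 60J05; nonlinear Markov chains; Markov--Dobrushin condition; invariant measure; rate of convergence
\end{abstract}

\section{Introduction}
\label{S:1}
This article concerns convergence to equilibrium for Markov chains whose transition kernel $P_\mu$ depends on the current law $\mu$. Butkovsky \cite{butkovsky} proved that such a chain converges to a unique invariant measure if, for all states $x,y$ and all laws $\mu,\nu$,
\begin{align}
\|P_\mu(x,\cdot)-P_\nu(y,\cdot)\|_{TV}&\le 2(1-\alpha),\label{MD1}\\
\|P_\mu(x,\cdot)-P_\nu(x,\cdot)\|_{TV}&\le \lambda\|\mu-\nu\|_{TV},\label{Lip1}
\end{align}
where $\alpha>0$ and $0\le\lambda\le\alpha$. Shchegolev showed that these conditions may instead be imposed on the kernel for two steps \cite{shchegolev2}, or for any number $k$ of steps \cite[Theorem~1]{shchegolevk}, provided that the one-step kernel is Lipschitz in the measure. Our aim is a simpler proof of the latter theorem.

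The proofs in \cite{butkovsky,shchegolev2,shchegolevk} and in the recent paper of Hsu \cite[Section~III-C]{hsu}, which is the closest to ours, begin in the same way. Two laws are split into their common part and two remainders. The common part is estimated by the Lipschitz condition. The remainders are normalized, and the Markov--Dobrushin condition is integrated against their product. In \cite{shchegolevk} the resulting recursion is solved, for $\lambda_k=\alpha_k$, by an integral comparison lemma, and the invariant measure is constructed as the limit of a Cauchy sequence. Hsu solves the recursion by passing to reciprocals. He obtains the invariant measure from Banach's theorem when $\lambda_k<\alpha_k$ and from Brouwer's theorem when $\lambda_k=\alpha_k$.

Here the laws are not split. We place a single function between the two transition probabilities to be compared, after lowering one of them by a constant. Butkovsky's contraction inequality then follows directly from the definition of total variation. We bound its right-hand side by a fractional linear map, whose explicit iterates contain both rates of convergence. Finally, the law that moves least in one step is seen to be invariant, in both cases at once.

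Several of these ingredients are classical or have been used before. Replacing a pair of test functions by one function between them is a standard step in Kantorovich--Rubinstein duality \cite[Chapter~1]{villani}, and our truncation is the dual counterpart of the splitting described above. Minimizing the displacement is the usual proof of Edelstein's theorem \cite{edelstein}. For $\lambda_k=\alpha_k$ our fractional linear map is equivalent to Hsu's reciprocals, and Hsu also uses the fact that the one-step and $k$-step evolutions commute. The short derivation of the one-step bound \eqref{onestep} appears in \cite[(13)]{sv}. No result of these works is used in the proofs.

Section~\ref{S:2} contains the theorem, the correction needed when $\lambda_k=\alpha_k$, and the proof. Section~\ref{S:3} gives an explicitly solvable chain which shows that the correction cannot be avoided.

\section{Rate of convergence under $k$-step conditions}
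\label{S:2}
Let $E$ be a nonempty finite set and $\mathcal P(E)$ the set of probability measures on it. Suppose that a transition kernel $P_\mu$ is given for each $\mu\in\mathcal P(E)$, and put $T\mu=\mu P_\mu$. The nonlinear Markov chain with initial law $\mu$ has law $\mu_n=T^n\mu$ at time $n$, and it makes its next transition according to $P_{\mu_n}$. Its $k$-step kernel is
\[
Q_\mu=P_{\mu_0}P_{\mu_1}\cdots P_{\mu_{k-1}},\qquad\text{so that}\qquad T^k\mu=\mu Q_\mu .
\]
A measure $\pi\in\mathcal P(E)$ is invariant if $T\pi=\pi$.

We write $\mu h=\int h\,d\mu$ and
\[
d(\mu,\nu)=\frac12\|\mu-\nu\|_{TV}=\frac12\sum_{x\in E}|\mu(\{x\})-\nu(\{x\})|=\max_{A\subseteq E}\bigl(\mu(A)-\nu(A)\bigr).
\]
If a function $h$ takes its values in an interval of length $\ell$, then subtracting the midpoint of that interval from $h$ shows that
\begin{equation}
\mu h-\nu h\le \ell\, d(\mu,\nu).
\label{osc}
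\end{equation}

\begin{theorem}[Invariant measure and rate of convergence]
\label{th1}
Let $E$ be finite, $k\ge1$, $0<\alpha_k<1$, $0\le\lambda_k\le\alpha_k$ and $0\le\lambda_1<\infty$. Suppose that for all $x,y\in E$ and $\mu,\nu\in\mathcal P(E)$,
\begin{align}
\|Q_\mu(x,\cdot)-Q_\nu(y,\cdot)\|_{TV}&\le 2(1-\alpha_k),\label{MDk}\\
\|Q_\mu(x,\cdot)-Q_\nu(x,\cdot)\|_{TV}&\le \lambda_k\|\mu-\nu\|_{TV},\label{Lipk}\\
\|P_\mu(x,\cdot)-P_\nu(x,\cdot)\|_{TV}&\le \lambda_1\|\mu-\nu\|_{TV}.\label{LipP}
\end{align}
Then the chain has exactly one invariant measure $\pi$. For every $\mu\in\mathcal P(E)$ and $n\ge0$, with $m=[n/k]$ and $r=n\bmod k$,
\begin{equation}
\|\mu_n-\pi\|_{TV}\le\|\mu-\pi\|_{TV}\,(1-\alpha_k+\lambda_k)^m(1+\lambda_1)^r.
\label{geometric}
\end{equation}
If $\lambda_k=\alpha_k$, then moreover
\begin{equation}
\|\mu_n-\pi\|_{TV}\le\frac{2\|\mu-\pi\|_{TV}}{2+\lambda_k m\|\mu-\pi\|_{TV}}\,(1+\lambda_1)^r.
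\label{critical}
\end{equation}
\end{theorem}

This is Theorem~1 of \cite{shchegolevk} with one correction. In the arXiv version of that paper, the right-hand side of \eqref{critical} is printed as
\begin{equation}
\frac{\|\mu-\pi\|_{TV}}{2+\lambda_k n\|\mu-\pi\|_{TV}}\,(1+\lambda_1)^r.
\label{printed}
\end{equation}
That bound is false at $n=0$ whenever $\mu\ne\pi$, and Section~\ref{S:3} shows that it can also fail for arbitrarily large $n$. Estimate \eqref{critical} is what the recursion derived in \cite{shchegolevk} actually gives. For $r=0$ it agrees with \cite[(31)]{hsu}.

Both rates are special cases of a single estimate for two initial laws.

\begin{theorem}
\label{th2}
Under the assumptions of Theorem~\ref{th1}, put $\rho=1-\alpha_k+\lambda_k\in(0,1]$ and $s_m=\sum_{j=0}^{m-1}\rho^j$, with $s_0=0$. Then for all $\mu,\nu\in\mathcal P(E)$ and $n\ge0$, with $m=[n/k]$ and $r=n\bmod k$,
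\begin{equation}
d(\mu_n,\nu_n)\le\frac{\rho^m\,d(\mu,\nu)}{1+\lambda_k s_m\,d(\mu,\nu)}\,(1+\lambda_1)^r.
\label{unified}
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th2}]
Let $t=d(\mu,\nu)\le1$ and fix $A\subseteq E$. Put
\[
f=Q_\mu(\cdot,A),\qquad g=Q_\nu(\cdot,A),\qquad \varepsilon=\max_E\,(f-g),\qquad h=(f-\varepsilon)\vee\min_E g .
\]
Then $f-\varepsilon\le h\le g$. Condition \eqref{MDk} gives $f\le\min g+1-\alpha_k$ and $\varepsilon\le1-\alpha_k$, so $0\le h-\min g\le 1-\alpha_k-\varepsilon$. Hence, by \eqref{osc},
\[
\mu_k(A)-\nu_k(A)=\mu f-\nu g\le\varepsilon+\mu h-\nu h\le\varepsilon+(1-\alpha_k-\varepsilon)t .
\]
The last expression is nondecreasing in $\varepsilon$, and $\varepsilon\le\lambda_k t$ by \eqref{Lipk}. Since $A$ is arbitrary and $\rho\le1$,
\begin{equation}
d(T^k\mu,T^k\nu)\le t(\rho-\lambda_k t)\le\rho t(1-\lambda_k t)\le\frac{\rho t}{1+\lambda_k t}=:\varphi(t).
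\label{block}
\end{equation}

For a single step, write $T\mu-T\nu=(\mu-\nu)P_\mu+\nu(P_\mu-P_\nu)$. On any set $A$, the first term is at most $t$ by \eqref{osc} and the second is at most $\lambda_1t$ by \eqref{LipP}. Thus
\begin{equation}
d(T\mu,T\nu)\le(1+\lambda_1)\,d(\mu,\nu).
\label{onestep}
\end{equation}

The function $\varphi$ is increasing on $[0,\infty)$. Its $m$-th iterate is $\rho^mt/(1+\lambda_ks_mt)$, by induction, because $s_{m+1}=s_m+\rho^m$. Applying \eqref{block} $m$ times and then \eqref{onestep} $r$ times gives \eqref{unified}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
We have $\varphi(t)<t$ for all $t>0$, since $\lambda_k>0$ or $\rho<1$. By \eqref{onestep}, the function $\mu\mapsto d(\mu,T\mu)$ is continuous on the compact simplex $\mathcal P(E)$. Let it attain its minimum $\delta$ at $\pi$. Minimality and \eqref{block} give
\[
\delta\le d\bigl(T^k\pi,T(T^k\pi)\bigr)=d\bigl(T^k\pi,T^k(T\pi)\bigr)\le\varphi(\delta).
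\]
So $\delta=0$, and $\pi$ is invariant. By \eqref{block} again, the distance $t$ between any two invariant measures satisfies $t\le\varphi(t)$, so $\pi$ is unique.

Now take $\nu=\pi$ in \eqref{unified}. Dropping the denominator gives \eqref{geometric}. If $\lambda_k=\alpha_k$, then $\rho=1$ and $s_m=m$, and \eqref{unified} is \eqref{critical}.
\end{proof}

\begin{remark}
Both theorems remain true on an arbitrary measurable space. The proof of Theorem~\ref{th2} is unchanged if $A$ is taken measurable and maxima and minima over $E$ are replaced by suprema and infima. Only the existence of $\pi$ used compactness, and there one can argue as in \cite{butkovsky}. Estimate \eqref{unified} with $\nu=\mu_j$ shows that $d(\mu_n,\mu_{n+j})\to0$ as $n\to\infty$, uniformly in $j$. The total variation metric is complete, so $\mu_n$ has a limit, and this limit is invariant by \eqref{onestep}.
\end{remark}

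\section{An example with $\lambda_k=\alpha_k$}
\label{S:3}
This section is not needed for the proof. Its purpose is to compare \eqref{critical} with \eqref{printed}. Fix $k\ge1$ and $\alpha\in(0,1)$, and put
\[
q=(1-\alpha)^{1/k},\qquad c=\frac{\alpha}{k(1-\alpha)} .
\]
On $E=\{0,1\}$, writing $p=\mu(\{1\})$, define the transition probabilities by
\[
P_\mu(x,\{1\})=\frac{qx+(1-q)p}{1+cp},\qquad x\in\{0,1\}.
\]
They are smooth in $p\in[0,1]$, so \eqref{LipP} holds with some finite $\lambda_1$.

Let $p_n=\mu_n(\{1\})$ and $u_n(x)=(P_{\mu_0}\cdots P_{\mu_{n-1}})(x,\{1\})$, with $u_0(x)=x$. Then
\[
p_{n+1}=\frac{p_n}{1+cp_n},\qquad u_{n+1}(x)=\frac{qu_n(x)+(1-q)p_n}{1+cp_n},
\]
and induction gives
\[
p_n=\frac{p}{1+ncp},\qquad u_n(x)=\frac{q^nx+(1-q^n)p}{1+ncp}.
\]
In particular, at $n=k$,
\[
Q_\mu(1,\{1\})=1-\alpha,\qquad Q_\mu(0,\{1\})=\frac{\alpha p}{1+kcp}.
\]
The second expression increases from $0$ to $\alpha(1-\alpha)$ on $[0,1]$. Its derivative is at most $\alpha$, with equality at $p=0$. Therefore \eqref{MDk} and \eqref{Lipk} hold with $\alpha_k=\lambda_k=\alpha$, and these are the best constants for this chain.

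The invariant measure is $\pi=\delta_0$. Let $D=\|\mu-\pi\|_{TV}=2p>0$. At the times $n=km$ we have exactly
\begin{equation}
\|\mu_{n}-\pi\|_{TV}=\frac{2D}{2+(1-\alpha)^{-1}\lambda_k mD}.
\label{exact}
\end{equation}
If $\alpha\le1/2$, this is at least $D/(1+\lambda_kmD)$, which is strictly larger than \eqref{printed}. So for every $k$ there is a chain satisfying the hypotheses for which the printed bound fails at all multiples of $k$.

On the other hand, \eqref{exact} differs from the bound \eqref{critical} only by the factor $(1-\alpha)^{-1}$, which tends to $1$ as $\alpha\to0$. Hence the term $\lambda_km$ in \eqref{critical} cannot be replaced by $C\lambda_km$ with any constant $C>1$ depending only on $k$. In particular, $m=[n/k]$ cannot be replaced by $n$ when $k\ge2$.

\end{document}
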